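\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Reconstructing a Measure from Its $k$-Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

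\begin{document}
\maketitle

\begin{abstract}
The $k$-variance of a probability measure is the rescaled expected cost of optimally matching two independent samples of size $k$. Solomon, Greenewald, and Nagaraja asked when this sequence of numbers determines the measure. We prove that, in every dimension, it is a complete isometry invariant for finitely supported measures with generic weights and positions. The same holds on finite metric spaces, and neither genericity assumption can be dropped. On the real line we identify all pairs of measures with equal $k$-variances: a Baire-generic measure is determined up to isometry, whereas the normal distribution shares its $k$-variances with a continuum of other shapes. The reconstruction theorem is proved by reducing matching costs modulo primes, which reveals a random walk on the faces of the dual transport polyhedron.
\end{abstract}

\section{Introduction}

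Whenever a distribution is summarized by a list of numbers, one wants to know what the list has forgotten. For moments, this is the classical moment problem. Here we study the same question for a summary that comes from optimal transport.

Solomon, Greenewald, and Nagaraja \cite{sgn} defined the \emph{$k$-variance} of a measure on $\R^d$ as the expected quadratic cost, suitably normalized, of the best matching between two independent $k$-point samples. They proposed the resulting sequence as an alternative to higher moments, and showed that it responds to clusters and to intrinsic dimension. The first open problem in their paper has two parts: whether essentially different measures can have the same $k$-variance for every $k$, and when the sequence suffices to recover the measure. Isometries preserve $k$-variance, so recovery can only mean recovery up to an isometry.

There is reason for doubt when $d>1$. A measure on $\R^d$ has a whole tensor of moments of each order, but only one $k$-variance, and that number is an average over all samples of the value of a linear program. Nevertheless, we show that for almost every measure with $n$ atoms, in any dimension, the $k$-variances determine all the weights and all the pairwise distances. Any other finitely supported measure with the same sequence must have more atoms \emph{and} a degenerate support. Such degenerate alternatives do occur, and generic positions alone are not enough: with equal weights, an open set of point clouds can be deformed without changing any $k$-variance.

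On the line we can treat all measures of finite variance. There the $k$-variances record exactly the absolute values of the Legendre coefficients of the centered quantile function. Whether the signs can be recovered depends on the measure. They can for a typical measure in the sense of Baire category, and they cannot for a Gaussian.

No such diagonalization is available to us in higher dimensions, and our argument there is arithmetic. When the sample size is written in a large prime base, the expected matching cost becomes, modulo that prime, the expected outcome of a sequence of small transport problems, one per digit. Each problem breaks ties left by the previous ones. The spectrum of this process carries information about the weights, and a second congruence gives the distances.

\paragraph{Contributions.} We address both parts of the reconstruction problem of \cite{sgn}. After stating the main results (Section~\ref{sec:main}), we
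\begin{itemize}[leftmargin=*]
\item classify the measures on $\R$ with given $k$-variances, and show that uniqueness is generic while non-uniqueness is dense (Section~\ref{sec:1d});
\item prove congruences for expected matching costs (Section~\ref{sec:cong}), and use them to recover the rational span of the weights of any finitely supported measure (Section~\ref{sec:weights});
\item reconstruct generic finitely supported measures in every dimension and for general costs, from finitely many values of $k$ when the number of atoms is bounded (Section~\ref{sec:geometry}); and
\item show by examples in every dimension $d\ge2$ that the hypotheses are needed (Section~\ref{sec:examples}).
\end{itemize}

\section{Related work}

Most work on random matching concerns large $k$. See \cite{bl} for the line, \cite{ast} for surfaces, \cite{bb} for higher dimensions, and \cite{sm} for finite spaces. Recently Xu \cite{xu} obtained the expansion on surfaces through its constant term, as well as the leading term for compactly supported densities when $d\ge5$. Such results extract a few functionals of a measure from its $k$-variances. In another direction, $k$-variance has been used in generalization bounds \cite{chuang}. We know of no earlier answer to the reconstruction problem, even for $d=1$.

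Reconstruction from other sampling invariants is classical. The laws of all random distance matrices determine a metric measure space \cite{gromov}, and the distribution of distances determines a generic point configuration \cite{bk}; see also \cite{mn}. A transport cost on a finite space can be identified under suitable conditions from observations at known marginals \cite{ggm}. In our problem the points and marginals are unknown, and only one expectation is given for each sample size.

On the line, the expected order statistics determine a distribution \cite{hoeffding}, as do the equivalent $L$-moments \cite{hosking}. Our formula \eqref{eq:legendre} is a short consequence of Derriennic's diagonalization of the Bernstein--Durrmeyer operator \cite{derriennic}, which is also applied to order statistics in \cite{bhp}.

Two further ideas are borrowed. Congruences of Lucas type \cite{lucas} have been used to prove statements in characteristic zero, for example in \cite{abd}. The random walk in Section~\ref{sec:weights} is a polyhedral version of the hyperplane walks of Bidigare, Hanlon, and Rockmore \cite{bhr,bd}, whose eigenvalues are likewise the probabilities of falling in given subspaces.

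\section{Preliminaries}

\subsection{$k$-variance}

Let $\Prob_2(\R^d)$ be the set of probability measures with finite second moment. For independent $X_1,\dots,X_k,Y_1,\dots,Y_k\sim\mu\in\Prob_2(\R^d)$, put
\begin{equation}\label{eq:Mk}
M_k(\mu):=\E\Big[\min_{\sigma\in S_k}\sum_{i=1}^k\|X_i-Y_{\sigma(i)}\|^2\Big].
\end{equation}
The $k$-variance of \cite{sgn} is $\Var_k(\mu)=\rho(k,d)M_k(\mu)/(2k)$, where $\rho(k,d)>0$ is a fixed normalization with $\rho(k,1)=k$; we take $\rho(1,d)=1$. Knowing $\Var_k$ is therefore the same as knowing $M_k$.

We call $\nu$ a \emph{partner} of $\mu$ if $M_k(\nu)=M_k(\mu)$ for all $k\ge1$. Two measures are \emph{congruent} if an isometry of $\R^d$ carries one to the other.

\subsection{Optimal transport on finite spaces}\label{sec:dual}

A \emph{finite space} $\mathcal X=(V,p,c)$ consists of a finite set $V$, a probability vector $p\in\R^V$ with positive entries, and a symmetric cost matrix with $c_{xx}=0$ and $c_{xy}>0$ for $x\ne y$. We define $M_k(\mathcal X)$ as in \eqref{eq:Mk}, with samples from $p$ and cost $c$. An \emph{isomorphism} is a bijection preserving weights and costs. A finitely supported measure on $\R^d$ gives a finite space with $c_{xy}=\|x-y\|^2$, and two such measures are congruent exactly when their spaces are isomorphic. We write $p(S)=\sum_{x\in S}p_x$ and $c(q,q')=\sum_{x,y}c_{xy}q_xq'_y$, so that $M_1=c(p,p)$.

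Consider the vector space of pairs $z=(a,b)\in\R^V\times\R^V$ with $\sum a_x=\sum b_x$, and let $\Gamma$ be its cone of nonnegative elements. The cone is generated by the pairs $\eps_{xy}=(e_x,e_y)$ of standard basis vectors, and each of its integer points is a sum of such pairs. The dual space consists of pairs $(f,g)$ modulo multiples of $(\1,\1)$, with $\ip{(f,g)}{(a,b)}=f\cdot a-g\cdot b$. By linear programming duality, the least cost of transporting $a$ to $b$ is
\[
C(z)=\max_{v\in P}\ip vz,\qquad P:=\{(f,g): f_x-g_y\le c_{xy}\text{ for all }x,y\},\qquad z\in\Gamma.
\]
The polyhedron $P$ contains no line, and for $z$ in the interior of $\Gamma$ the sets $\{v\in P:\ip vz\ge t\}$ are compact.

Faces are always nonempty, and $P$ counts as a face. For a face $G$ and $z\in\Gamma$, let $h_G(z)=\max_{v\in G}\ip vz$, and let $G^z$ be the face of maximizers. The maximum can be taken over the finitely many vertices of $G$. Hence the one-sided derivative
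\[
(\partial_zh)(z'):=\lim_{\eta\downarrow0}\frac{h(z+\eta z')-h(z)}\eta,\qquad z,z'\in\Gamma,
\]
satisfies
\begin{equation}\label{eq:derivative}
\partial_zh_G=h_{G^z}.
\end{equation}

Finally, let $\Gamma_k$ be the set of integer points $(a,b)\in\Gamma$ with $\sum a_x=k$. In multi-index notation, set
\[
w_k(z;q):=\frac{k!}{a!}\,\frac{k!}{b!}\,q^{a+b},\qquad z=(a,b)\in\Gamma_k,\quad q\in\R^V.
\]
When $q$ is a probability vector, this is the law of the counts in two independent samples of size $k$; we call a random point with this law a \emph{$k$-draw from $q$}. Thus $M_k=\sum_{z\in\Gamma_k}w_k(z;p)C(z)$.

\section{Reconstruction from $k$-variances}\label{sec:main}

We need one genericity condition for weights and one for costs.

\begin{definition}[Generic weights and untied costs]
A finite space with $n$ points has \emph{generic weights} if $p_1,\dots,p_{n-1}$ are algebraically independent over $\Q$. It is \emph{untied} if, in the complete graph on $V$ with edge lengths $c_{xy}$, any two points are joined by exactly one shortest path.
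\end{definition}

Almost every weight vector is generic. A tie gives a nontrivial relation with coefficients $0,\pm1$ among the costs. Since the polynomials $\|x_i-x_j\|^2$, $i<j$, are linearly independent, configurations in $\R^d$ are untied outside finitely many quadric hypersurfaces. The simplest tied configuration is a right triangle.

\begin{theorem}[Finite spaces]\label{thm:main}
Let $\mathcal X=(V,p,c)$ and $\mathcal X'=(V',p',c')$ be finite spaces with $M_k(\mathcal X)=M_k(\mathcal X')$ for all $k\ge1$, and suppose that $\mathcal X$ has generic weights. Then the spaces are isomorphic if either
\begin{enumerate}[label=(\alph*)]
\item $\mathcal X'$ is untied, or
\item $\mathcal X$ is untied and $|V'|\le|V|$.
\end{enumerate}
In particular, for all $n$ and $d$, almost every $n$-atom measure on $\R^d$ is determined up to congruence by its $k$-variances, both among measures with at most $n$ atoms and among all untied finitely supported measures.
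\end{theorem}

Nothing is assumed about the weights $p'$. The theorem also applies when $c$ is a positive power of a metric, so it covers the other Wasserstein exponents. Although its proof uses transcendental weights and very large $k$, the conclusion extends to most rational weights and needs only finitely many $k$.

\begin{corollary}[Finitely many $k$-variances]\label{cor:finite}
For all $n,n'$ there are an integer $K$ and a nonzero polynomial $\Pi\in\Z[t_1,\dots,t_{n-1}]$ with the following property. For $|V|=n$ and $|V'|=n'$, the conclusion of Theorem~\ref{thm:main} holds under (a) or (b) as soon as $\Pi(p_1,\dots,p_{n-1})\ne0$ and $M_k(\mathcal X)=M_k(\mathcal X')$ for $k\le K$.
\end{corollary}

On the line we need no assumption on supports. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal Legendre polynomials on $(0,1)$, with positive leading coefficients. If $\mu\in\Prob_2(\R)$ has quantile function $Q$, put $a_n(\mu)=\ip Q{\varphi_n}$. This is $\sqrt{2n+1}$ times the $L$-moment of order $n+1$.

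\begin{theorem}[The real line]\label{thm:line}
The following hold in $\Prob_2(\R)$, equipped with the Wasserstein metric $\W_2$.
\begin{enumerate}[label=(\alph*)]
\item Two measures $\mu,\nu$ are partners if and only if $|a_n(\mu)|=|a_n(\nu)|$ for all $n\ge1$.
\item The measures with a continuum of pairwise noncongruent partners are dense. They include the normal distribution.
\item The measures that are congruent to all their partners form a dense $G_\delta$ set.
\end{enumerate}
\end{theorem}

We start with the line. The proof of Theorem~\ref{thm:main} occupies Sections~\ref{sec:cong}--\ref{sec:geometry} and is independent of it.

\section{One-dimensional measures}\label{sec:1d}

The map $\mu\mapsto Q$ is an isometry from $(\Prob_2(\R),\W_2)$ onto the closed cone of nondecreasing functions in $L^2(0,1)$. We identify the two throughout this section.

\subsection{Legendre expansion}

\begin{proposition}[Diagonal form of $\Var_k$]\label{prop:legendre}
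For $\mu\in\Prob_2(\R)$,
\begin{equation}\label{eq:legendre}
\Var_k(\mu)=k\sum_{n\ge1}(1-\theta_{k,n})\,a_n(\mu)^2,\qquad \theta_{k,n}:=\prod_{j=1}^n\frac{k-j}{k+j}.
\end{equation}
Consequently, Theorem~\ref{thm:line}(a) holds.
\end{proposition}

\begin{proof}
Sorting gives an optimal matching, so $\Var_k(\mu)$ is the sum of the variances of the $k$ order statistics \cite[(5.2)]{sgn}. The $i$-th order statistic has mean $\ip Q{\beta_i}$, where $\beta_i$ is the $\mathrm{Beta}(i,k+1-i)$ density. Therefore
\[
\Var_k(\mu)=k\|Q\|^2-k\ip Q{A_kQ},\qquad A_kf:=\frac1k\sum_{i=1}^k\ip f{\beta_i}\beta_i .
\]
This is the Bernstein--Durrmeyer operator, and $A_k\varphi_n=\theta_{k,n}\varphi_n$ \cite[Theorem III.3]{derriennic}. Formula \eqref{eq:legendre} follows. Since $\theta_{k,n}$ is positive for $n<k$ and zero for $n\ge k$, the equations
\[
\Var_1(\mu)-\frac1k\Var_k(\mu)=\sum_{n=1}^{k-1}\theta_{k,n}a_n^2,\qquad k\ge2,
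\]
determine $a_1^2,a_2^2,\dots$ successively.
\end{proof}

For a sequence of signs $s=(s_n)_{n\ge1}$, write $Q_s=a_0+\sum_{n\ge1}s_na_n\varphi_n$. The partners of $Q$ with the same mean are exactly those $Q_s$ that are nondecreasing. The choice $s_n=(-1)^{n+1}$ gives the reflection $Q^*(u)=2a_0-Q(1-u)$.

\begin{example}[Two cubic quantile functions]
With $x=2u-1$, both functions $x\pm(5x^3-3x)/20$ are strictly increasing on $[0,1]$, and they differ only in the sign of $a_3$. They define symmetric densities on $[-1.1,1.1]$ and $[-0.9,0.9]$ with the same $k$-variances.
\end{example}

\subsection{Measures with many partners}

Set $\omega(u)=u(1-u)$. The bound $|P_n^{(1,1)}(\cos\theta)|=O(n^{-1/2}(\sin\theta)^{-3/2})$ for Jacobi polynomials \cite[Theorem 7.32.2]{szego} gives an absolute constant $A$ such that, for $n\ge1$,
\begin{equation}\label{eq:szego}
|\varphi_n'|\le A\,n\,\omega^{-3/4}.
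\end{equation}
Integrate by parts against Legendre's equation $-(\omega\varphi_n')'=n(n+1)\varphi_n$. If $f$ has bounded variation, or is monotone and integrable, the boundary terms vanish and
\begin{equation}\label{eq:decay}
|\ip f{\varphi_n}|\le\frac An\int_0^1\omega^{1/4}\,|df|.
\end{equation}

\begin{proposition}[Changing signs]\label{prop:flexible}
Suppose that the quantile function $Q\in L^2(0,1)$ is locally absolutely continuous, that $Q'\ge\kappa\,\omega^{-3/4}$ for some $\kappa>0$, and that $\int_0^1\omega^{1/4}Q'<\infty$. Then $Q$ has a continuum of pairwise noncongruent partners.
\end{proposition}

\begin{proof}
By \eqref{eq:decay}, the functionals $f'\mapsto n\ip f{\varphi_n}$ are uniformly bounded on $L^1(\omega^{1/4}du)$. They tend to zero on polynomials, which are dense, so $na_n\to0$. Since $Q'$ is unbounded, infinitely many $a_n$ are nonzero. We can therefore choose an infinite set $I$ of positive indices with $a_n\ne0$ on $I$ and $\sum_{n\in I}n|a_n|\le\kappa/(4A)$.

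If $s_n=1$ outside $I$, then \eqref{eq:szego} gives $Q_s'\ge Q'/2$. These $Q_s$ are distinct partners of $Q$ with a common mean, and a congruence class contains at most two of them.
\end{proof}

\begin{example}[Normal distribution]\label{ex:normal}
The standard normal quantile function satisfies $Q'(u)=Q'(1-u)\sim1/(u\sqrt{2\log(1/u)})$ as $u\to0$, so Proposition~\ref{prop:flexible} applies. Changing a single sign in $I$ gives a non-Gaussian density that is symmetric, positive, and real analytic on $\R$, and has every $k$-variance equal to that of the Gaussian.
\end{example}

The hypotheses of Proposition~\ref{prop:flexible} also hold for any nondecreasing Lipschitz function plus a positive multiple of the normal quantile function. Such sums are dense, which proves Theorem~\ref{thm:line}(b).

\subsection{Generic uniqueness}

A heavy tail has the opposite effect: it ties the signs of the high coefficients to one another.

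\begin{proposition}[Discrete measures with a heavy tail]\label{prop:rigid}
Let $Q\in L^2(0,1)$ be a nondecreasing step function whose jumps do not accumulate in $(0,1)$. If $a_n\sim\kappa n^{-5/6}$ for some $\kappa>0$, then every partner of $Q$ is congruent to $Q$.
\end{proposition}

\begin{proof}
Suppose that $Q_s$ is nondecreasing. Since it is integrable, $\int\omega\,dQ_s<\infty$, so $\omega Q_s$ has bounded variation. By \eqref{eq:decay}, $\ip{Q_s}{\omega\varphi_n}=O(1/n)$. Two applications of the Legendre three-term recurrence give
\[
16\,\omega\varphi_n=(2+o(1))\varphi_n-(1+o(1))\varphi_{n+2}-(1+o(1))\varphi_{n-2},
\]
with scalar coefficients. Pairing with $Q_s$ and dividing by $a_n$ shows that $2s_n-s_{n+2}-s_{n-2}\to0$. Hence $s_{n+2}=s_n$ for large $n$.

After reflecting $Q_s$ if necessary, the signs are eventually constant, so $Q_s=\pm Q+r$ for a polynomial $r$. The sign is $+$ because $Q$ has an upward jump. On each interval where $Q$ is constant we have $r'\ge0$, so $r$ is nondecreasing on $(0,1)$. The coefficient $a_1$ of a nondecreasing function is nonnegative, and vanishes only for constants. Thus $|a_1(Q_s)|=|a_1(Q)|$ forces $r$ to be constant.
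\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(c)]
The map $(s,Q)\mapsto Q_s$ is continuous on $\{\pm1\}^{\mathbb N}\times L^2$, and the first factor is compact. So for each $j$, the set of quantile functions $Q$ for which some nondecreasing $Q_s$ has distance at least $1/j$ from $\{Q,Q^*\}$ is closed. The set in (c) is the complement of the union of these sets, and is therefore a $G_\delta$.

For density, take $g(u)=(1-u)^{-1/3}$. Rodrigues' formula gives, with rising factorials and a constant $\kappa>0$,
\[
\ip g{\varphi_n}=\sqrt{2n+1}\,\frac{(1/3)_n}{(2/3)_{n+1}}\sim\kappa n^{-5/6}.
\]
Cut each interval $I_j=[1-2^{-j},1-2^{-j-1})$, $j\ge0$, into finitely many pieces, and let $\hat g$ take on each piece the value of $g$ at its left endpoint. The error $r_j=(g-\hat g)\1_{I_j}$ has total variation at most $2^{j+1}$, and fine enough pieces give $\|r_j\|\le2^{-20j}$. Interpolating between Cauchy--Schwarz and \eqref{eq:decay},
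\[
|\ip{g-\hat g}{\varphi_n}|\le\sum_j(2^{-20j})^{1/10}(A2^{j+1}/n)^{9/10}=O(n^{-9/10}).
\]
A nondecreasing function $Q_0$ with finitely many values has coefficients $O(1/n)$. Hence Proposition~\ref{prop:rigid} applies to $Q_0+\eta\hat g$ for every $\eta>0$, and these functions are dense among quantile functions.
\end{proof}

\section{Matching costs modulo primes}\label{sec:cong}

From here through the proof of Theorem~\ref{thm:main}, we fix finite spaces $\mathcal X$ and $\mathcal X'$ with $M_k=M'_k$ for all $k$. Primes on symbols refer to $\mathcal X'$. No genericity is assumed unless stated.

Let $R$ be a finitely generated subring of $\R$ containing, for both spaces, all weights and all numbers $\ip v{\eps_{xy}}$ with $v$ a vertex of the dual polyhedron. Then $R$ contains $\ip vz$ and $C(z)$ for every integer point $z\in\Gamma$, and so it contains the costs and all $M_k$. For an integer $B$, we write $p^B$ for the vector $(p_x^B)_{x\in V}$.

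\subsection{Two congruences}

For $\mathbf k=(k_1,\dots,k_r)$ and $m$, all positive integers, define a polynomial in $q_1,\dots,q_r\in\R^V$ by
\begin{equation}\label{eq:N}
N_{\mathbf k;m}(q_1,\dots,q_r):=\sum_{z_j\in\Gamma_{k_j},\ z\in\Gamma_m}\Big(\prod_{j=1}^rw_{k_j}(z_j;q_j)\Big)\,w_m(z;p)\,(\partial_{z_r}\cdots\partial_{z_1}C)(z).
\end{equation}
For probability vectors $q_j$, equation \eqref{eq:derivative} gives this a simple meaning. Keep the dual solutions that are optimal for a $k_1$-draw from $q_1$. Among them, keep those that are best for a $k_2$-draw from $q_2$, and so on. Then $N_{\mathbf k;m}$ is the expected best value that the survivors achieve on an $m$-draw from $p$.

\begin{lemma}[Digit congruence]\label{lem:digits}
Fix $\mathbf k$ and $m$. For every sufficiently large prime $\ell$ and every $B=\ell^e$ with $e\ge1$,
\[
M_{k_1B^r+\dots+k_rB+m}\equiv N_{\mathbf k;m}(p^{B^r},\dots,p^{B^2},p^B)\pmod{\ell R}.
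\]
\end{lemma}

\begin{proof}
Put $B_j=B^{r+1-j}$ and $K=\sum_jk_jB_j+m$. For vectors of indeterminates $\alpha,\beta$, let $F(\alpha,\beta)=(\sum_x\alpha_x)(\sum_y\beta_y)$. The Frobenius identity gives
\[
F(\alpha,\beta)^K\equiv F(\alpha,\beta)^m\prod_jF(\alpha^{B_j},\beta^{B_j})^{k_j}\pmod\ell .
\]
Applying the $\Z$-linear map $\alpha^a\beta^b\mapsto C(a,b)p^{a+b}$ yields
\[
M_K\equiv\sum_{z_1,\dots,z_r,z}\Big(\prod_jw_{k_j}(z_j;p^{B_j})\Big)w_m(z;p)\,C\Big(z+\sum_jB_jz_j\Big)\pmod{\ell R}.
\]
For each term, choose a vertex $v$ of $P$ that maximizes $(\ip v{z_1},\dots,\ip v{z_r},\ip vz)$ lexicographically. There are finitely many terms and vertices, so once $B$ exceeds a fixed bound, $v$ also maximizes the pairing with $z+\sum_jB_jz_j$. Then
\[
C\Big(z+\sum_jB_jz_j\Big)=\ip vz+\sum_jB_j\ip v{z_j}\equiv\ip vz\pmod{\ell R},
\]
and $\ip vz=(\partial_{z_r}\cdots\partial_{z_1}C)(z)$ by \eqref{eq:derivative}.
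\end{proof}

The second congruence involves the cost matrix directly, with no optimization left on its right side.

\begin{lemma}[Prime-power congruence]\label{lem:primepower}
For every prime $\ell$ and every $B=\ell^e$ with $e\ge1$,
\[
BM_1-M_B\equiv B\,c(p-p^B,p-p^B)\pmod{\ell BR}.
\]
\end{lemma}

\begin{proof}
Call a count vector of total $B$ \emph{pure} if it equals some $Be_x$. Suppose that neither $a$ nor $b$ is pure, and let $\ell^i$ and $\ell^j$ be the largest powers of $\ell$ dividing these vectors. Then $i,j<e$. For $a_x>0$, the identity
\[
a_x\,\frac{B!}{a!}=B\,\frac{(B-1)!}{(a-e_x)!}
\]
holds, and choosing $x$ with $\ell^{i+1}\nmid a_x$ shows that $\ell^{e-i}$ divides $B!/a!$. Likewise $\ell^{e-j}$ divides $B!/b!$. By homogeneity, $C(a,b)\in\ell^{\min(i,j)}R$. So the contribution of $(a,b)$ to $M_B$ lies in $\ell^{2e-\max(i,j)}R\subseteq\ell BR$.

If $a=Be_x$, there is only one transport plan, and $C(a,b)=\sum_yc_{xy}b_y$. The terms with $a$ pure therefore sum to $Bc(p^B,p)$. So do those with $b$ pure, and those with both pure sum to $Bc(p^B,p^B)$. Hence $M_B\equiv2Bc(p,p^B)-Bc(p^B,p^B)$, which is the claim because $M_1=c(p,p)$.
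\end{proof}

\begin{example}[Two-point measures]
For two points at cost $1$, put $y=p_1p_2$. Then $M_1=2y$ and $M_3=6y-12y^2+12y^3$. Thus $M_1-M_3/3=4y^2-4y^3$, which agrees modulo $3$ with $c(p-p^3,p-p^3)=4y^2+2y^3$.
\end{example}

\subsection{Identities over the real numbers}

We use the congruences in two ways. First we reduce to a finite field, where a power of the Frobenius map is the identity.

\begin{proposition}[Iterated costs are invariants]\label{prop:iterated}
For all $\mathbf k$ and $m$, we have $N_{\mathbf k;m}(p,\dots,p)=N'_{\mathbf k;m}(p',\dots,p')$.
\end{proposition}

\begin{proof}
Suppose that the difference $\delta\in R$ is nonzero. Take $\ell_0$ such that Lemma~\ref{lem:digits} holds in both spaces for $\ell>\ell_0$. The ring $R[1/(\delta\,\ell_0!)]$ is finitely generated over $\Z$, so its quotient by a maximal ideal is a finite field \cite[Chapter 7, Exercise 6]{am}. This field has order $B=\ell^e$ with $\ell>\ell_0$, and $x^B=x$ in it. By Lemma~\ref{lem:digits}, the unit $\delta$ maps to zero, a contradiction.
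\end{proof}

Second, when the weights are generic, their Frobenius images behave like independent variables.

\begin{proposition}[Changing the weights]\label{prop:free}
Suppose that $p$ is generic and that $p'=Lp$ for a rational matrix $L$. Then each column of $L$ sums to $1$. Moreover, for all $q\in\R^V$ with $\sum q_x=1$ and all $k,m\ge1$,
\begin{align}
c(p-q,p-q)&=c'(p'-Lq,p'-Lq),\label{eq:quadratic}\\
N_{k;m}(q)&=N'_{k;m}(Lq).\label{eq:twisted}
\end{align}
\end{proposition}

\begin{proof}
The weights $p_x$ are linearly independent over $\Q$, and $Lp$ has the same sum as $p$. This gives the column sums.

Enlarge $R$ by inverting the denominators of $L$. Let $n=|V|$ and $t=(p_1,\dots,p_{n-1})$. Substituting $q=(\tau_1,\dots,\tau_{n-1},1-\sum\tau_i)$, the difference between the two sides of either identity becomes a polynomial $F\in R[\tau_1,\dots,\tau_{n-1}]$. For a large prime $\ell$ and $B=\ell^e$, we have $\sum p_x^B\equiv1$ and $(Lp)^B\equiv Lp^B$ modulo $\ell R$. Lemma~\ref{lem:primepower} (after cancelling $B$ in the domain $R$) or Lemma~\ref{lem:digits} therefore gives
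\begin{equation}\label{eq:frob}
F(t^{\ell^e})\in\ell R\qquad\text{for all large primes $\ell$ and all }e\ge1.
\end{equation}

Suppose that $F$ has a nonzero coefficient $\gamma$. Since $R$ is a domain finitely generated over $\Z[t]$, there is a nonzero $\delta\in\Z[t]$ with the following property \cite[Proposition 5.23]{am}: every homomorphism from $\Z[t]$ to an algebraically closed field that does not kill $\delta$ extends to a homomorphism on $R$ that does not kill $\gamma$. By genericity, $\Z[t]$ is a polynomial ring. For large $\ell$ we thus obtain a homomorphism $\pi$ from $R$ to the algebraic closure of $\mathbb F_\ell(\tau_1,\dots,\tau_{n-1})$ with $\pi(t_i)=\tau_i$ and $\pi(\gamma)\ne0$.

Write $F=\sum_{i=1}^J\gamma_iu_i$, where the $u_i$ are distinct monomials in $\tau$. By \eqref{eq:frob},
\[
\sum_{i=1}^J\pi(\gamma_i)\,u_i^{\ell^e}=0,\qquad e=1,\dots,J.
\]
The Moore determinant $\det(u_i^{\ell^e})$ is nonzero because the $u_i$ are linearly independent over $\mathbb F_\ell$ \cite{moore}. Hence every $\pi(\gamma_i)$ is zero, contradicting $\pi(\gamma)\neq0$.
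\end{proof}

\section{Recovering the weights}\label{sec:weights}

To apply Proposition~\ref{prop:free}, we need the matrix $L$. We obtain it from the spectrum of the tie-breaking process in \eqref{eq:N}.

\subsection{Bounded faces}

For a face $G$ of $P$, form the bipartite graph on two copies of $V$ whose edges are the pairs $(x,y)$ with $f_x-g_y=c_{xy}$ throughout $G$. Call its connected components $(S_1,T_1),\dots,(S_r,T_r)$ the \emph{blocks} of $G$. The directions parallel to $G$ are spanned by the vectors $(\1_{S_i},\1_{T_i})$. Therefore $\dim G=r-1$, and
\[
G^{(a,b)}=G\quad\Longleftrightarrow\quad a(S_i)=b(T_i)\text{ for all }i.
\]
If $G$ is bounded, all $S_i$ and $T_i$ are nonempty, since at an isolated vertex of the graph one could lower $f_x$ or raise $g_y$ indefinitely. Let $\chi_G(k)$ be the probability that $G^Z=G$ when $Z$ is a $k$-draw from $p$.

\begin{lemma}[Block masses]\label{lem:blocks}
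For a bounded face $G$, the sequence $\chi_G$ determines the multiset $\{p(S_i)p(T_i)\}_{i=1}^r$, and in particular $\dim G$.
\end{lemma}

\begin{proof}
Put $y_i=p(S_i)p(T_i)>0$. The multinomial formula gives
\[
\sum_{k\ge0}\chi_G(k)\frac{\zeta^k}{(k!)^2}=\prod_{i=1}^r\Phi(y_i\zeta),\qquad\Phi(\zeta):=\sum_{j\ge0}\frac{\zeta^j}{(j!)^2},
\]
where $\chi_G(0)=1$. The entire function $\Phi$ has zeros, since $\Phi(-x^2/4)$ is the Bessel function $J_0(x)$. The least modulus of a zero of the product determines $\max y_i$. Divide by the corresponding factor and repeat.
\end{proof}

The polyhedron $P$ also has unbounded faces. The next lemma lets us dispense with them.

\begin{lemma}[Reduction to bounded faces]\label{lem:bounded}
On $\Gamma$, the function $C$ is a linear combination of the functions $h_G$ with $G$ bounded.
\end{lemma}

\begin{proof}
Let $U$ be the union of the bounded faces. By inclusion--exclusion, $\1_U=\sum_Gm_G\1_G$ for some integers $m_G$, where $G$ runs over the bounded faces. Let $\operatorname{eu}$ be the Euler characteristic, extended additively so that a relatively open $j$-dimensional polytope has value $(-1)^j$. A nonempty compact polytope has value $1$.

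Fix $z$ in the interior of $\Gamma$ and set $\Omega_t=\{v:\ip vz\ge t\}$, so that $P\cap\Omega_t$ is compact. If $G$ is unbounded, its relative interior is not contained in $\Omega_t$. Its intersection with $\Omega_t$ is then either empty or the disjoint union of two relatively open polytopes of consecutive dimensions, and so has Euler characteristic zero. Summing over all faces,
\[
\1\{C(z)\ge t\}=\operatorname{eu}(P\cap\Omega_t)=\operatorname{eu}(U\cap\Omega_t)=\sum_Gm_G\1\{h_G(z)\ge t\}.
\]
Letting $t\to-\infty$ gives $\sum m_G=1$, and integrating in $t$ then gives $C(z)=\sum m_Gh_G(z)$. The identity extends to all of $\Gamma$ by continuity.
\end{proof}

\subsection{A random walk on faces}

We now show that every bounded edge of $P$ is visible in the iterated costs. The main point is positivity: contributions from different edges cannot cancel, even when the weights satisfy many relations.

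\begin{proposition}[Edges are visible]\label{prop:edges}
Let $(S,T)$ be a block of a bounded edge of $P$. Then some bounded edge of $P'$ has a block $(S',T')$ with $\{p(S),p(T)\}=\{p'(S'),p'(T')\}$.
\end{proposition}

\begin{proof}
\emph{The operator.} Let $Z$ be a draw from $p$ whose size is random, equal to $k\ge1$ with probability $(1-\eta)\eta^{k-1}$. For a bounded face $G$, put
\[
\lambda_G:=\mathbb P(G^Z=G)=\sum_{k\ge1}(1-\eta)\eta^{k-1}\chi_G(k)>0.
\]
This is analytic in $\eta\in(0,1)$. We may therefore fix $\eta$ so that, among the bounded faces of both $P$ and $P'$, different sequences $\chi_G$ give different numbers $\lambda_G$.

Let $\HH$ be the span of the functions $h_G$ on $\Gamma$, for bounded $G$, modulo linear functions. Let $\HH_j$ be the subspace spanned by faces of dimension at most $j$, so that $\HH_0=0$. By Lemma~\ref{lem:bounded}, $C\in\HH$. Define $\TT h=\E[\partial_Zh]$. By \eqref{eq:derivative}, this operator acts on $\HH$, and
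\begin{equation}\label{eq:triangular}
\TT h_G-\lambda_Gh_G\in\HH_{\dim G-1}\qquad(\dim G\ge1).
\end{equation}
Every eigenvalue of $\TT$ is thus some $\lambda_G$.

\emph{The observed sequence.} For independent $1$-draws $\eps,\tilde\eps$ from $p$, define a linear functional on $\HH$ by
\begin{equation}\label{eq:D}
D(h):=\E\big[h(\eps)+h(\tilde\eps)-h(\eps+\tilde\eps)\big].
\end{equation}
Subadditivity gives $D(h_G)\ge0$ for every face $G$. If $G$ is a bounded edge with a block $(S,T)$, then modulo linear functions $h_G$ is a positive multiple of $|\xi_G|$, where $\xi_G(a,b)=a(S)-b(T)$. Since $S$ and $T$ are nonempty proper subsets, $\xi_G(\eps)$ takes both signs, and $D(h_G)>0$.

The number $D(\TT^rC)$ is the average of $(2N_{\mathbf k;1}-N_{\mathbf k;2})(p,\dots,p)$ over $r$ independent random sizes. By Proposition~\ref{prop:iterated},
\begin{equation}\label{eq:samesequence}
D(\TT^rC)=D'(\TT'^rC')\qquad\text{for all }r\ge1.
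\end{equation}
Both sides are finite sums of terms $\lambda^r\times(\text{polynomial in }r)$, and such a representation is unique.

Let $G_0$ be the given edge and $\lambda=\lambda_{G_0}$. Write $C_\lambda$ for the component of $C$ in the generalized eigenspace of $\lambda$. By Lemma~\ref{lem:blocks} and the choice of $\eta$, no bounded face of dimension at least two has $\lambda_G=\lambda$. So \eqref{eq:triangular} gives $C_\lambda\in\HH_1$. On $\HH_1$ we have $\TT h_G=\lambda_Gh_G$, and hence
\begin{equation}\label{eq:Clambda}
C_\lambda=\sum_{G\in\mathcal E}\gamma_Gh_G,
\end{equation}
where $\mathcal E$ contains one edge from each parallel class of bounded edges with $\lambda_G=\lambda$. The term of $D(\TT^rC)$ belonging to $\lambda$ is $\lambda^rD(C_\lambda)$. We claim that it is nonzero, and indeed that every $\gamma_G$ is positive.

\emph{Positivity.} Fix $G\in\mathcal E$ and let $H=\ker\xi_G$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$ conditioned to lie in $H$, and define
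\[
\Lambda(h):=\lim_{r\to\infty}\E\,D(\partial_{Z_r}\cdots\partial_{Z_1}h),\qquad h\in\HH.
\]
For $h=h_F$ with $F$ a bounded face, the faces $F\supseteq F^{Z_1}\supseteq(F^{Z_1})^{Z_2}\supseteq\cdots$ stabilize. The limit therefore exists and is linear in $h$. The vectors $\eps_{xy}$ whose constraints are tight on $G$ span $H$, so almost surely the $Z_j$ eventually span $H$. The final face is then a vertex or an edge parallel to $G$. Consequently,
\begin{equation}\label{eq:Lambdazero}
\Lambda(h_F)=0\quad\text{unless $F$ contains an edge parallel to $G$.}
\end{equation}
If $z\notin H$, the face $F^z$ contains no such edge, so $\Lambda(\partial_zh)=0$ for all $h\in\HH$. Conditioning on the event $Z\in H$, which has probability $\lambda$, now gives $\Lambda(\TT h)=\lambda\Lambda(h)$. Thus $\Lambda$ vanishes on all the other generalized eigenspaces. By \eqref{eq:Clambda} and \eqref{eq:Lambdazero},
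\[
\Lambda(C)=\Lambda(C_\lambda)=\gamma_GD(h_G).
\]
On the other hand, every iterated derivative of $C=h_P$ is the function $h_F$ of some face $F$, on which $D$ is nonnegative. With positive probability, $Z_1$ is the sum of the vectors $\eps_{xy}$ tight on $G$. In that event $P^{Z_1}=G$, and the face never changes again. So $\Lambda(C)>0$, proving the claim.

\emph{Comparison.} By \eqref{eq:samesequence}, $\lambda$ is an eigenvalue of $\TT'$. Hence $\chi_{G_0}=\chi_{G'}$ for a bounded face $G'$ of $P'$. By Lemma~\ref{lem:blocks}, $G'$ is an edge with a block $(S',T')$ such that
\[
st=s't',\qquad(1-s)(1-t)=(1-s')(1-t'),
\]
where $s,t,s',t'$ are the masses of $S,T,S',T'$. The pairs $\{s,t\}$ and $\{s',t'\}$ have the same product and the same sum, so they coincide.
\end{proof}

\begin{corollary}[Rational span of the weights]\label{cor:span}
Two finite spaces with the same sequence $(M_k)$ have weights spanning the same vector space over $\Q$.
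\end{corollary}

\begin{proof}
The face $\{(f,g)\in P:f=g\}$ is a full-dimensional polytope in $\R^V/\R\1$. Its edges have blocks of the form $(S,S)$, and their directions $\1_S$ span that space. Together with $\1$, these vectors therefore span $\Q^V$. So each $p_x$ is a rational combination of $1$ and the corresponding masses $p(S)$. By Proposition~\ref{prop:edges}, each of those numbers is a sum of weights of $\mathcal X'$. The reverse inclusion follows by symmetry.
\end{proof}

\section{Recovering the geometry}\label{sec:geometry}

We now know that $p'=Lp$ for a rational matrix $L$. The remaining difficulty is that $L$ might have negative entries. We exclude this by showing that, in an untied space, the polynomials $N_{k;m}$ detect the boundary of the probability simplex.

\begin{proposition}[Detecting a missing atom]\label{prop:support}
Let $(V,p,c)$ be a finite space, and let $q$ be a probability vector with support $W\subseteq V$. Consider the condition
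\begin{equation}\label{eq:vanish}
\lim_{k\to\infty}N_{k;1}(q)=\lim_{k\to\infty}N_{k;2}(q)=0.
\end{equation}
If $W=V$, then \eqref{eq:vanish} holds. Conversely, if the space is untied and \eqref{eq:vanish} holds, then $W=V$.
\end{proposition}

\begin{proof}
Let $K_W$ be the polytope of $\phi\in\R^W/\R\1$ with $\phi_x-\phi_y\le c_{xy}$ for $x,y\in W$. For $\phi\in K_W$, put
\[
F_\phi:=\{(f,g)\in P:f=g=\phi\text{ on }W\}.
\]
This set is nonempty, because outside $W$ we can make $f$ very negative and $g$ very positive.

Let $Z=(a,b)$ be a $k$-draw from $q$. The off-diagonal part of an optimal plan has no directed cycle, since replacing a cycle by diagonal entries lowers the cost. It therefore decomposes into paths of total mass $\|a-b\|_1/2$, and the diagonal entry at $x$ is at least $a_x-\|a-b\|_1/2$. With probability tending to one, this is positive for every $x\in W$. Complementary slackness then forces $f=g$ on $W$ throughout $P^Z$, and the dual problem reduces to maximizing $\phi\cdot(a-b)$ over $K_W$.

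The vector $(a-b)/\sqrt k$ converges in law to a Gaussian that is nondegenerate on the zero-sum subspace of $\R^W$ (compare \cite{sm}). The normal cones at the vertices of $K_W$ cover this subspace, and they have nonempty interiors and null boundaries. Hence there are numbers $\pi_\phi>0$, summing to one, such that
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}N_{k;m}(q)=\sum_{\phi\text{ vertex of }K_W}\pi_\phi\,\E\,h_{F_\phi}(Z_0),
\end{equation}
where $Z_0$ is an $m$-draw from $p$. If $W=V$, then $h_{F_\phi}(a,b)=\phi\cdot(a-b)$, and every expectation is zero.

Now assume \eqref{eq:vanish}. Then $\sum_\phi\pi_\phi D(h_{F_\phi})=0$, with $D$ as in \eqref{eq:D}. Every term is nonnegative and $p$ has full support. Hence, for each vertex $\phi$, the function $h=h_{F_\phi}$ is additive on any two generators $\eps_{xy}$, $\eps_{x'y'}$. Fix $o\in W$. Since $\eps_{xy}+\eps_{oo}=\eps_{xo}+\eps_{oy}$ and $h(\eps_{oo})=0$,
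\[
h(\eps_{xy})=h(\eps_{xo})+h(\eps_{oy})\qquad(x,y\in V).
\]
For $m=1$, the expectation in \eqref{eq:limit} is therefore $\sum_xp_xh(\eps_{xx})$. But $h(\eps_{xx})\le c_{xx}=0$, so \eqref{eq:vanish} forces $h(\eps_{xx})=0$ for every $x$ and every vertex $\phi$. Writing $\psi_x=h(\eps_{xo})$, we conclude that
\begin{equation}\label{eq:psi}
\psi_x-\psi_y=h(\eps_{xy})\le c_{xy}\qquad(x,y\in V).
\end{equation}

Choose $\phi_x$ to be the length of a shortest path from $x$ to $o$ \emph{within $W$}. This is a vertex of $K_W$, since its tight constraints contain a spanning tree. For this vertex $\psi=\phi$ on $W$. Summing \eqref{eq:psi} along paths shows that, for $x\in W$, no path from $x$ to $o$ in all of $V$ is shorter than $\phi_x$.

Suppose that $j\in V\setminus W$. Maximizing $f_j$ and minimizing $g_j$ on $F_\phi$ gives
\[
h(\eps_{jo})=\min_{y\in W}(c_{jy}+\phi_y),\qquad h(\eps_{oj})=\min_{x\in W}(c_{xj}-\phi_x).
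\]
By \eqref{eq:psi} these sum to zero, so $\phi_x=c_{xj}+c_{jy}+\phi_y$ for some $x,y\in W$. There is thus a shortest path from $x$ to $o$ through $j$, and another inside $W$. The space is tied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a). By Corollary~\ref{cor:span}, $p'=Lp$ for a rational matrix $L$, so Proposition~\ref{prop:free} applies.

Suppose that $L$ has a negative entry, in column $x$. Move $q$ along the segment from $p$ toward $e_x$, and stop the first time a coordinate of $Lq$ vanishes. This happens before $e_x$ is reached. So $q$ has full support, while $Lq$ is a probability vector without full support. By Proposition~\ref{prop:support}, condition \eqref{eq:vanish} holds for $q$ in $\mathcal X$ and fails for $Lq$ in $\mathcal X'$. This contradicts \eqref{eq:twisted}.

The columns $m_x=Le_x$ are therefore probability vectors on $V'$. Taking $p-q=e_x-e_y$ in \eqref{eq:quadratic} gives
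\begin{equation}\label{eq:costs}
c_{xy}=c'(m_x,m_y)-\tfrac12c'(m_x,m_x)-\tfrac12c'(m_y,m_y).
\end{equation}
Multiply by $p_xp_y$ and sum to obtain
\[
M_1=M_1'-\sum_xp_x\,c'(m_x,m_x).
\]
Since $M_1=M_1'$, every $c'(m_x,m_x)$ is zero. Off-diagonal costs are positive, so each $m_x$ is a point mass $e_{\iota(x)}$. Now \eqref{eq:costs} reads $c_{xy}=c'_{\iota(x)\iota(y)}$, which makes $\iota$ injective. It is surjective because $p'=Lp$ has positive entries, and then $p'_{\iota(x)}=p_x$. So $\iota$ is an isomorphism.

Assume (b), and let $n=|V|$. By Corollary~\ref{cor:span}, the weights $p'$ span a rational vector space of dimension $n$, so $|V'|=n$. Also $\Q(p')=\Q(p)$ has transcendence degree $n-1$, so $p'$ is generic. Apply (a) with the two spaces exchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Bases of the transport linear program are spanning trees of the complete bipartite graph. Each tree has a primal solution depending linearly on $z$ alone and a dual solution depending linearly on $c$ alone. For every $z\in\Gamma$, some tree has both solutions feasible, and any such tree computes $C(z)$.

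Divide the cost matrices into finitely many classes according to which trees are dual feasible. On each class, every $M_k$ is given by a polynomial in $(p,c)$ with rational coefficients. For each pair of classes, Hilbert's basis theorem shows that finitely many of the polynomials $M_k-M_k'$ generate the ideal of all of them. Hence there is $K=K(n,n')$ such that equality for $k\le K$ implies equality for all $k$.

Call $(p_1,\dots,p_{n-1})$ \emph{bad} if, for some $c,p',c'$, the spaces satisfy (a) or (b), have equal $M_1,\dots,M_K$, and are not isomorphic. By the Tarski--Seidenberg theorem, badness is determined by the signs of finitely many nonzero integer polynomials. Let $\Pi$ be their product. A bad point with $\Pi\ne0$ would have a neighborhood of bad points. That neighborhood would contain generic weights, contradicting Theorem~\ref{thm:main}.
\end{proof}

\section{Higher-dimensional examples}\label{sec:examples}

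The one-dimensional formula also shows why Theorem~\ref{thm:main} needs its hypotheses. Let $Q=(Q_1,\dots,Q_d)$ have nondecreasing coordinates in $L^2(0,1)$, and let $\mu$ be the law of $Q(U)$ for uniform $U$. Sorting both samples by $U$ is optimal in every coordinate at once. By \eqref{eq:legendre},
\begin{equation}\label{eq:chain}
M_k(\mu)=2k\sum_{j\ge1}(1-\theta_{k,j})\Big\|\int_0^1Q\,\varphi_j\Big\|^2 .
\end{equation}

Call $x_1,\dots,x_n\in\R^d$ a \emph{chain} if all coordinates of each increment $v_i=x_{i+1}-x_i$ are positive. Chains form an open set of configurations. They are untied, since $\|x_j-x_i\|^2>\sum_{l=i}^{j-1}\|v_l\|^2$ whenever $j>i+1$. A measure on a chain has the form above, with $Q$ jumping by $v_i$ at $u_i=p_1+\dots+p_i$.

\begin{example}[Equal weights]\label{ex:equal}
Let $d\ge2$ and $n\ge3$. Give equal weights to a chain with $v_1\ne v_{n-1}$, and put $Q^\pm(u)=(Q(u)\pm Q(1-u))/2$. The function $Q^+$ carries the even Legendre coefficients and $Q^-$ the odd ones. So for any rotation $O$, replacing $Q$ by $Q^-+OQ^+$ preserves every norm in \eqref{eq:chain}. The new function jumps at $i/n$ by
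\[
\tfrac12(v_i+v_{n-i})+\tfrac12O(v_i-v_{n-i}).
\]
For $O$ near the identity, it again defines an equally weighted chain of $n$ points, which is thus a partner of the first. The squared length of its first increment is a nonconstant analytic function of $O\in SO(d)$, so there is a continuum of noncongruent partners. Generic positions therefore cannot replace generic weights.
\end{example}

\begin{example}[A tied partner with more atoms]\label{ex:tied}
Let $d\ge2$ and $n\ge2$, and give generic weights to any chain. Replace the last coordinate $Q_d(u)$ by $-Q_d(1-u)$. All coordinates remain nondecreasing, and \eqref{eq:chain} is unchanged. The new function jumps at the $2n-2$ distinct points $u_i$ and $1-u_i$, so it defines a partner with $2n-1$ atoms. Somewhere two consecutive increments are orthogonal, which produces a tie. Thus some restriction on $\mathcal X'$ is necessary, even when $\mathcal X$ is generic in every respect.
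\end{example}

\begin{example}[Right triangles]
Let a right triangle have legs of lengths $\alpha$ and $\beta$. Put weights $u$ and $v$ at their far endpoints and the remaining weight at the right angle. In suitable coordinates \eqref{eq:chain} applies, and
\[
M_k=\alpha^2g_k(u)+\beta^2g_k(v),
\]
where $g_k(u)=g_k(1-u)$ is the expected matching cost of a Bernoulli$(u)$ variable. For $0<u<v<1/2$, the weights $(u,1-u-v,v)$ and $(u,v-u,1-v)$ therefore give noncongruent partners on the same triangle. Both weight vectors can be generic, so ties must be excluded in case (b) as well.
\end{example}

\section{Conclusion and Future Work}

Although it supplies only one number for each sample size, $k$-variance retains the entire geometry of a generic weighted point cloud. On the line, the information it loses is exactly the location and a sequence of signs. Our results have two main limitations. For $d\ge2$ they compare finitely supported measures only with one another, and they concern exact values of $k$-variance, with no estimate of the effect of noise. Several questions remain:
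\begin{itemize}[leftmargin=*]
\item For $d\ge2$, is a Baire-generic measure determined among all measures in $\Prob_2(\R^d)$? Can two noncongruent densities on $\R^d$ be partners?
\item Which configurations with generic weights have tied partners, as the chains of Example~\ref{ex:tied} do?
\item How large must $K$ be in Corollary~\ref{cor:finite}, and can $\Pi$ be made explicit? Our proof gives no bound on either.
\item Is a large equally weighted sample from a density on $\R^d$ determined by its $k$-variances with high probability, despite Example~\ref{ex:equal}?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{abd} B.~Adamczewski, J.~P. Bell, and \'E.~Delaygue, \emph{Algebraic independence of $G$-functions and congruences ``\`a la Lucas''}, Ann. Sci. \'Ec. Norm. Sup\'er., 52 (2019).

\bibitem{ast} L.~Ambrosio, F.~Stra, and D.~Trevisan, \emph{A PDE approach to a 2-dimensional matching problem}, Probab. Theory Related Fields, 173 (2019).

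\bibitem{am} M.~F. Atiyah and I.~G. Macdonald, \emph{Introduction to Commutative Algebra}, Addison-Wesley, 1969.

\bibitem{bb} F.~Barthe and C.~Bordenave, \emph{Combinatorial optimization over two random point sets}, in S\'eminaire de Probabilit\'es XLV, Springer, 2013.

\bibitem{bhr} P.~Bidigare, P.~Hanlon, and D.~Rockmore, \emph{A combinatorial description of the spectrum for the Tsetlin library and its generalization to hyperplane arrangements}, Duke Math. J., 99 (1999).

\bibitem{bl} S.~Bobkov and M.~Ledoux, \emph{One-dimensional empirical measures, order statistics, and Kantorovich transport distances}, Mem. Amer. Math. Soc., 261 (2019).

\bibitem{bhp} N.~Bourarach, G.~Heck, and V.~Patilea, \emph{Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes}, arXiv:2612.35086, 2026.

\bibitem{bk} M.~Boutin and G.~Kemper, \emph{On reconstructing $n$-point configurations from the distribution of distances or areas}, Adv. in Appl. Math., 32 (2004).

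\bibitem{bd} K.~S. Brown and P.~Diaconis, \emph{Random walks and hyperplane arrangements}, Ann. Probab., 26 (1998).

\bibitem{chuang} C.-Y. Chuang, Y.~Mroueh, K.~Greenewald, A.~Torralba, and S.~Jegelka, \emph{Measuring generalization with optimal transport}, in Advances in Neural Information Processing Systems, 2021.

\bibitem{derriennic} M.-M. Derriennic, \emph{Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es}, J. Approx. Theory, 31 (1981).

\bibitem{ggm} A.~Gonz\'alez-Sanz, M.~Groppe, and A.~Munk, \emph{Identifiability and exact reconstruction of the optimal transport cost on finite spaces}, arXiv:2410.23146, 2024.

\bibitem{gromov} M.~Gromov, \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}, Birkh\"auser, 1999.

\bibitem{hoeffding} W.~Hoeffding, \emph{On the distribution of the expected values of the order statistics}, Ann. Math. Statist., 24 (1953).

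\bibitem{hosking} J.~R.~M. Hosking, \emph{$L$-moments: Analysis and estimation of distributions using linear combinations of order statistics}, J. Roy. Statist. Soc. Ser. B, 52 (1990).

\bibitem{lucas} \'E.~Lucas, \emph{Th\'eorie des fonctions num\'eriques simplement p\'eriodiques}, Amer. J. Math., 1 (1878).

\bibitem{mn} F.~M\'emoli and T.~Needham, \emph{Distance distributions and inverse problems for metric measure spaces}, Stud. Appl. Math., 149 (2022).

\bibitem{moore} E.~H. Moore, \emph{A two-fold generalization of Fermat's theorem}, Bull. Amer. Math. Soc., 2 (1896).

\bibitem{sgn} J.~Solomon, K.~Greenewald, and H.~N. Nagaraja, \emph{$k$-Variance: A clustered notion of variance}, arXiv:2012.06958, 2020.

\bibitem{sm} M.~Sommerfeld and A.~Munk, \emph{Inference for empirical Wasserstein distances on finite spaces}, J. R. Stat. Soc. Ser. B, 80 (2018).

\bibitem{szego} G.~Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

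\bibitem{xu} Y.~Xu, \emph{Random matching between distinct distributions in two dimensions}, arXiv:2610.40509, 2026.

\end{thebibliography}

\end{document}
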